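# Perceptron Ranking Bounds from One Invariant Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen and Joshi (2005) bounded the number of updates and the final margins of a ranking perceptron with uneven margins. We give a shorter proof with the same constants. A single inequality keeps the weight vector in a fixed ball, and both bounds are read off from its diameter. The same argument covers their fast cluster-level algorithm, for arbitrary positive margin functions, and avoids a miscount in its published analysis.

**Keywords:** perceptron, ranking, uneven margins, convergence, Fejér monotonicity

## 1. Introduction

A ranker learns to order competing candidates, such as the parses or translations of a sentence. Errors near the top of a list matter most, so it is natural to demand wider margins for some pairs than for others. Shen and Joshi (2005) designed two variants of the perceptron (Rosenblatt, 1958) for this purpose. Their main theorem says that on separable data training stops after a bounded number of updates, and that every pair receives a definite fraction of the available margin.

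The usual proof of such a theorem compares two growth rates. One bounds the length of the weight vector from above and below in terms of a running count, solves for the count, and substitutes it back to obtain the margin. With uneven margins, the count is a weighted sum over the whole training history.

In this paper we bound the length first, with no count at all. There is a point from which no update can move the weight vector further away, so training takes place inside a ball. Each update advances in a fixed direction, and the ball has room for only finitely many such advances. Its diameter also bounds the denominator of the final margin.

Section 2 reviews earlier proofs. Sections 3 and 4 describe the model and the algorithms. Section 5 states the theorems, and Section 6 compares the arguments. The proofs are in the Appendix and use nothing beyond the Cauchy–Schwarz and triangle inequalities.

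## 2. Previous works

### 2.1. Proofs by growth rates

Block (1962) and Novikoff (1962) gave the classical analysis of the perceptron. After $t$ updates, the projection of the weight vector on a separator has grown at least linearly, while its length is $O(\sqrt t)$. Krauth and Mézard (1987) treated updates with a learning margin, and Li et al. (2002) treated uneven margins for two classes. The proofs of Shen and Joshi (2005) belong to this family.

The shortest proof we know that gives both the update bound and the margin bound also belongs to it. A compact version for even margins is in Moran et al. (2018, Section 2). That paper also recasts the update bound in terms of the convex hull of the samples, again using the $\sqrt t$ estimate.

### 2.2. Proofs by decreasing distance

Agmon (1954) and Motzkin and Schoenberg (1954) analyzed relaxation methods by showing that the distance to a solution never increases. This property is called *Fejér monotonicity*. Ridgway (1962) proved perceptron convergence by showing that each update lowers the squared distance to a scaled separator by a fixed amount; see Block and Levin (1970) and Duda and Hart (1973).

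Bauschke and Tung (2026) extended Ridgway's argument to convex inequalities. This line of work is the closest to ours. For even margins, our inequality (5) is essentially the case of their Proposition 2.1 in which the guaranteed decrease is zero. Their termination argument needs the decreases to have infinite sum, so it does not use this case.

Thus we borrow the distance calculation from Ridgway and the linear advance from Block and Novikoff. Our contribution is the observation that the center with *zero* guaranteed decrease gives both constants at once. We have not seen the proof arranged in this way, although something so elementary may be folklore.

## 3. Model for ranking with uneven margins

The data consist of $m$ clusters of $k$ items. Item $\mathbf x_{i,j}\in\mathbb R^d$ has rank $y_{i,j}\in\{1,\dots,k\}$, and $R=\max_{i,j}\|\mathbf x_{i,j}\|$. A strict partial order $T$ on the ranks specifies the comparisons to be learned. A margin function $g$ gives each comparison a positive weight.

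A *pair* is a triple $p=(i,j,l)$ with $(y_{i,j},y_{i,l})\in T$. We assume that there is at least one, and write

$$\mathbf u_p=\mathbf x_{i,j}-\mathbf x_{i,l},\qquad g_p=g(y_{i,j},y_{i,l}),\qquad \lambda=\min_p g_p .$$

The data are *separable with margin* $\gamma>0$ if some unit vector $\mathbf w^*$ satisfies

$$\mathbf w^*\cdot\mathbf u_p\ge g_p\gamma\qquad\text{for every pair }p. \tag{1}$$

Fix a learning margin $\tau>0$. A weight vector $\mathbf w$ *violates* $p$ if

$$\mathbf w\cdot\mathbf u_p\le g_p\tau . \tag{2}$$

The *margin* of a nonzero $\mathbf w$ on $p$ is $\mathbf w\cdot\mathbf u_p/\|\mathbf w\|$.

## 4. Perceptron algorithms

Both algorithms of Shen and Joshi start at $\mathbf w^0=\mathbf 0$ and repeat passes over the data until a whole pass makes no update. We write $\mathbf w^t$ for the weight vector after $t$ updates.

**Algorithm 1 (updates by pair).** Visit the pairs in turn. If $\mathbf w$ violates the current pair $p$, add $g_p\mathbf u_p$ to $\mathbf w$.

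**Algorithm 2 (updates by cluster).** Visit the clusters in turn. Let $V$ be the set of pairs in the current cluster that $\mathbf w$ violates. If $V$ is nonempty, add $\sum_{p\in V}g_p\mathbf u_p$ to $\mathbf w$.¹ This counts as one update and $|V|$ mistakes.

## 5. Theoretical justification

### 5.1. Justification for Algorithm 1

The following is Theorem 1 of Shen and Joshi (2005).²

**Theorem 1.** *Assume (1).*

*(a) Algorithm 1 stops, and its number of updates satisfies*

$$t\le\frac{2\tau+4R^2}{\lambda^2\gamma^2}. \tag{3}$$

*(b) Its output $\mathbf w$ satisfies, for every pair $p$,*

$$\frac{\mathbf w\cdot\mathbf u_p}{\|\mathbf w\|}\ge g_p\gamma\,\frac{\tau}{2\tau+4R^2}. \tag{4}$$

With $D=(2\tau+4R^2)/\gamma$, the two bounds are $D/(\lambda^2\gamma)$ and $g_p\tau/D$. The proof shows that $\mathbf w$ never leaves the ball whose diameter is the segment from $\mathbf 0$ to $D\mathbf w^*$.

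### 5.2. Justification for Algorithm 2

Theorem 2 of Shen and Joshi is the case $g\equiv1$ of the next statement. They mention that an extension to general $g$ is possible, without giving it.

**Theorem 2.** *Assume (1).*

*(a) Algorithm 2 makes at most $(2\tau+k^2R^2)/(\lambda^2\gamma^2)$ mistakes.*

*(b) It stops after at most that many updates.*

*(c) Its output has margin at least $g_p\gamma\tau/(2\tau+k^2R^2)$ on every pair $p$.*

The only additional step is to bound the length of a cluster update.

## 6. Discussion

### 6.1. Comparison with growth rates

In its shortest form, the growth-rate proof of Theorem 1 introduces the sum $S$ of the squared weights of all updates so far. It proves $\|\mathbf w\|^2\le\gamma DS$ and $\gamma S\le\|\mathbf w\|$, and solves the resulting quadratic inequality for $S$. It then converts $S$ to $t$ for part (a), and substitutes the bound on $S$ back into the first estimate for part (b). The sum cannot simply be replaced by $t\max_p g_p^2$, since that weakens the constants.

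The ball proof uses the same elementary facts about a single update, but the weight factors out of (5) and only a sign remains. The running sum, the quadratic inequality and the back-substitution all disappear. In algebraic form the invariant is $\|\mathbf w\|^2\le D\,\mathbf w^*\cdot\mathbf w$. It is a consequence of the classical estimates, but it can be proved directly in one step.

### 6.2. Comparison with decreasing distance

Suppose that the center is $\alpha\mathbf w^*$ with $\alpha>D/2$. The calculation in (5) then guarantees a decrease of $\lambda^2\gamma(2\alpha-D)$ in squared distance. Summing the decreases, and applying the triangle inequality, gives

$$t\le\frac{\alpha^2}{\lambda^2\gamma(2\alpha-D)},\qquad \|\mathbf w\|\le2\alpha .$$

The first bound equals (3) only for Ridgway's choice $\alpha=D$, where the second gives only half the margin in (4). For part (a) alone, his argument is as short as ours. For the full theorem it needs a further estimate of the norm. Taking $\alpha=D/2$, and counting advances along $\mathbf w^*$, makes that estimate unnecessary.

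## 7. Conclusions

The update bound and the margin bound for the ranking perceptron both follow from one fact: training stays in a ball of known diameter. The earlier proofs were already short, and the saving consists of the three steps identified in Section 6.1. Uneven margins require no extra work in this approach, and cluster updates require one more inequality.

## Appendix

### Proof of Theorem 1

Put $D=(2\tau+4R^2)/\gamma$ and $\mathbf c=\frac D2\mathbf w^*$. If $\mathbf w$ violates $p$, then (1), (2) and $\|\mathbf u_p\|\le2R$ give

$$
\begin{aligned}
\|\mathbf w+g_p\mathbf u_p-\mathbf c\|^2-\|\mathbf w-\mathbf c\|^2
&=2g_p\,\mathbf w\cdot\mathbf u_p+g_p^2\|\mathbf u_p\|^2-Dg_p\,\mathbf w^*\cdot\mathbf u_p\\
&\le g_p^2\,(2\tau+4R^2-D\gamma)=0 .
\end{aligned}
\tag{5}
$$

So the distance to $\mathbf c$ never exceeds its initial value $\|\mathbf c\|=D/2$, and $\|\mathbf w\|\le D$ throughout.

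(a) By (1), each update raises $\mathbf w^*\cdot\mathbf w$ by at least $\lambda^2\gamma$. Hence $t\lambda^2\gamma\le\mathbf w^*\cdot\mathbf w^t\le D$, which is (3). In particular, some pass makes no update.

(b) The output violates no pair, so it is nonzero and $\mathbf w\cdot\mathbf u_p/\|\mathbf w\|>g_p\tau/D$, which gives (4). □

### Proof of Theorem 2

Consider an update $\mathbf z=\sum_{p\in V}g_p\mathbf u_p$ on a cluster with items $\mathbf x_1,\dots,\mathbf x_k$, and let $G=\sum_{p\in V}g_p^2$. Since $T$ is strict, any two items give at most one pair. The Cauchy–Schwarz inequality and the classical identity for pairwise squared distances, checked by expanding both sides, give

$$
\|\mathbf z\|^2\le G\sum_{j<l}\|\mathbf x_j-\mathbf x_l\|^2
=G\Big(k\sum_j\|\mathbf x_j\|^2-\Big\|\sum_j\mathbf x_j\Big\|^2\Big)\le Gk^2R^2 .
$$

Now put $D=(2\tau+k^2R^2)/\gamma$ and $\mathbf c=\frac D2\mathbf w^*$. By (1) and (2), $\mathbf w^*\cdot\mathbf z\ge G\gamma$ and $\mathbf w\cdot\mathbf z\le G\tau$. Therefore

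$$
\|\mathbf w+\mathbf z-\mathbf c\|^2-\|\mathbf w-\mathbf c\|^2
=2\,\mathbf w\cdot\mathbf z+\|\mathbf z\|^2-D\,\mathbf w^*\cdot\mathbf z
\le G\,(2\tau+k^2R^2-D\gamma)=0,
$$

and again $\|\mathbf w\|\le D$ throughout.

(a) Each mistake contributes at least $\lambda^2\gamma$ to $\mathbf w^*\cdot\mathbf w\le D$, so there are at most $D/(\lambda^2\gamma)$ mistakes.

(b) Every update contains a mistake, so the same bound holds for updates, and some pass makes none.

(c) The output violates no pair, so it is nonzero and its margin on $p$ exceeds $g_p\tau/D$. □

## Notes

1. The original pseudocode collects this sum into one coefficient per item, and updates when some coefficient is nonzero. Under (1) the two tests agree, because for nonempty $V$ the sum has positive inner product with $\mathbf w^*$. The published proof of Theorem 2 also equates $|V|$ with half the sum of the absolute coefficients, which fails when contributions cancel. For three fully ordered items, $g\equiv1$ and $\mathbf w=\mathbf 0$, there are three violated pairs, but the coefficients are $(2,0,-2)$. Our proof does not use this equality, and it confirms the published bounds.

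2. We make explicit the conventions of the original proof: $\mathbf w^0=\mathbf 0$, the weights are positive, and both $\lambda$ and part (b) range over the pairs specified by $T$. The original statement of (b) writes $y_{i,j}<y_{i,l}$, which is the same condition when $T$ is the full order. No guarantee is possible for comparisons that $T$ omits, since the two items could be identical. The original assumes strict inequality in (1), which we do not need.
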